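\documentclass{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\RB}{\mathrm{RB}}
\newcommand{\pf}{\noindent\textbf{Proof}: }

\begin{document}

\begin{center}
{\LARGE A Sharp Lower Bound for Checking Ordered\medskip}

{\LARGE Probabilities with an Exchangeable Prior\bigskip}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent\textbf{Abstract:} Englert et al.\ (2018) check whether $K$ multinomial probabilities are ordered by comparing the posterior and prior contents of the ordered set under the uniform prior. It is determined here how far this check can be improved by changing the prior while still treating the cells symmetrically. Fix the error probabilities, let $K$ be large, and let $\epsilon$, the $L^1$ distance from the model that has to be detected, lie between a constant multiple of $K^{-1/4}$ and $1/4$. Then every exchangeable prior needs order $K^{2/3}\epsilon^{-4/3}$ observations. An exchangeable prior, which has atoms and depends on the sample size, is constructed that attains this order. The lower bound holds for any cutoff and also applies to the likelihood ratio statistic. By comparison, for small $\epsilon$ in this range the uniform prior needs order $K\epsilon^{-2}\log(1/\epsilon)$ observations, while for $\epsilon\geq K^{-1/4}\sqrt{\log K}$ a prior without the symmetry attains the minimax order $K^{1/2}\epsilon^{-2}$.

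\section{Introduction}

Consider $n$ independent observations, each falling in one of $K$ cells with probabilities $\theta=(\theta_1,\ldots,\theta_K)$, where $\theta$ belongs to the open simplex $\Delta$. The table of counts $T=(T_1,\ldots,T_K)$ has the multinomial distribution $P_\theta$, with probability function $f_\theta(t)$ proportional to $\theta^t=\prod_i\theta_i^{t_i}$. The model for ordered probabilities is
\[
\Theta=\{\theta\in\Delta:\theta_1\geq\theta_2\geq\cdots\geq\theta_K\},
\]
and the size of a departure from it is measured by $d(\theta)=\inf_{q\in\Theta}\|\theta-q\|_1$.

Englert, Evans, Jang, Ng, Nott and Seah (2018) propose that such a constraint be checked before any elicited prior is examined. They place an auxiliary prior $\Pi_0$ on $\Delta$ and compute the relative belief ratio
\begin{equation}
\RB(t)=\frac{\Pi_0(\Theta\,|\,t)}{\Pi_0(\Theta)}
=\frac{\int_\Theta\theta^t\,\Pi_0(d\theta)}{\Pi_0(\Theta)\int_\Delta\theta^t\,\Pi_0(d\theta)}. \label{rb}
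\end{equation}
Following Evans (2015), a value above 1 is evidence for the model and a value below 1 is evidence against it. The ratio (\ref{rb}) is also the encompassing-prior Bayes factor of Klugkist, Kato and Hoijtink (2005), and its computation for ordered multinomials is studied in Sarafoglou et al.\ (2023).

Englert et al.\ take $\Pi_0$ to be uniform, on the grounds that no multinomial should be favored. A much weaker form of this requirement is that $\Pi_0$ be \emph{exchangeable}, that is, invariant under permutations of the cells. This allows all symmetric Dirichlet priors, their mixtures, and priors that give positive probability to ties. Their justification of the check is asymptotic with $K$ fixed, and their example with 18 cells already shows difficulties caused by dimension. So it is natural to ask how much data the check needs when $K$ is large, and how much can be saved by a better exchangeable prior.

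For $0<\alpha<1/2$, call the check \emph{$(\epsilon,\alpha)$-reliable} if
\begin{align*}
P_\theta(\RB(T)>1)&\geq1-\alpha\quad\text{for every }\theta\in\Theta,\\
P_\theta(\RB(T)<1)&\geq1-\alpha\quad\text{whenever }d(\theta)\geq\epsilon.
\end{align*}
The benchmark comes from distribution testing. Acharya, Daskalakis and Kamath (2015) show that order $K^{1/2}\epsilon^{-2}$ observations are necessary and sufficient for testing $\Theta$ when $\epsilon$ is at least of order $K^{-1/4}\sqrt{\log K}$. Cheng, Kane and Zheng (2023) give further lower bounds that matter for very small $\epsilon$. These bounds apply to all tests, so they cannot show whether symmetry of the prior has a cost. Poor behavior of Bayes factors for monotonicity near flat functions is discussed, for regression, in Salomond (2018). We know of no earlier lower bound for this problem that exceeds the minimax order and covers all exchangeable priors.

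The main result is that symmetry has a polynomial cost, whose order can be found exactly. Table \ref{tab} gives the comparison.

\begin{table}[h]\centering
\begin{tabular}{|l|l|l|}\hline
Prior $\Pi_0$ & Order of $n$ & Range of $\epsilon$\\\hline
Uniform & at least $K\epsilon^{-2}\log(1/\epsilon)$ & $K^{-1/4}\leq\epsilon\leq c_\alpha$\\
Best exchangeable & $K^{2/3}\epsilon^{-4/3}$ & $C_\alpha K^{-1/4}\leq\epsilon<1/4$\\
Best of all & $K^{1/2}\epsilon^{-2}$ & $K^{-1/4}\sqrt{\log K}\leq\epsilon<1/4$\\\hline
\end{tabular}
\caption{Sample size for an $(\epsilon,\alpha)$-reliable check, with $\alpha$ fixed and $K$ large.}\label{tab}
\end{table}

The order $K^{2/3}\epsilon^{-4/3}$ is familiar from testing whether \emph{two} samples come from the same distribution; see Batu et al.\ (2013), Valiant (2011) and Chan et al.\ (2014). The use of heavy cells to mask light ones is taken from that work, and the perturbation of cells in pairs is due to Paninski (2008). Those arguments show that no test can separate two families of distributions. That approach is unavailable here, since faster tests exist. It is replaced by a coupling in which data from a false distribution are a better ordered rearrangement of data from a true one.

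Section 2 gives the lower bound. Section 3 shows that it is attained and treats the other two rows of Table \ref{tab}. The longer proofs are in the Appendix. Throughout, $C$ denotes an absolute constant, and $c_\alpha,C_\alpha,K_\alpha$ denote positive constants that depend only on $\alpha$ and may differ between statements.

\section{Checking with an Exchangeable Prior}

Write $t'\succeq t$ when $t'$ is a rearrangement of $t$ and $t_1'+\cdots+t_j'\geq t_1+\cdots+t_j$ for all $j$. So the two tables contain the same counts, but $t'$ places them more nearly in the hypothesized order. Call a statistic $R$ \emph{order-respecting} if $t'\succeq t$ implies $R(t')\geq R(t)$. This is related to the cone order monotonicity of Cohen and Sackrowitz (1998), but only rearrangements are compared.

\begin{lemma}\label{resp}
If $\Pi_0$ is exchangeable, then $\RB$ is order-respecting.
\end{lemma}

\pf Note that $\Pi_0(\Theta)\geq1/K!$, so (\ref{rb}) is defined. Its denominator is unchanged by rearranging $t$. If $t'\succeq t$ and $\theta\in\Theta$, summation by parts gives
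\[
\log\theta^{t'}-\log\theta^{t}=\sum_{j=1}^{K-1}(\log\theta_j-\log\theta_{j+1})\sum_{i\leq j}(t_i'-t_i)\geq0,
\]
so the numerator is at least as large at $t'$ as at $t$.\medskip

\noindent\textbf{Example 1.} \textit{Other order-respecting statistics.}

The same proof applies to the posterior content $\Pi_0(\Theta\,|\,t)$, which Englert et al.\ use to report the strength of the evidence. It applies to the Bayes factor of an arbitrary prior on $\Theta$ against an exchangeable prior on $\Delta$. It also applies to the likelihood ratio $\sup_{\Theta}\theta^t/\sup_{\Delta}\theta^t$ studied by Robertson (1978).\medskip

The following pair of distributions defeats all of these statistics at once.\medskip

\noindent\textbf{Example 2.} \textit{A false distribution that looks better than a true one.}

Let $K\geq12$, $1\leq n\leq K/4$ and $0<\epsilon<1/4$. Put $L=K-2n$ and $\delta=4\epsilon$. Define $\xi$ by
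\[
\xi_i=\frac1{4n}\ \text{ for }i\leq2n,\qquad \xi_i=\frac1{2L}\ \text{ for }i>2n.
\]
Since $L\geq2n$, we have $\xi\in\Theta$. Group the cells into the pairs $(2j-1,2j)$, leaving the last cell alone if $K$ is odd. Call the first $n$ pairs \emph{heavy} and the other $\ell=\lfloor L/2\rfloor$ pairs \emph{light}. Obtain $\zeta$ from $\xi$ by multiplying the two probabilities in each light pair by $1+\delta$ and $1-\delta$, respectively.

There are $\ell-1$ disjoint pairs $(2j,2j+1)$ with $\zeta_{2j+1}-\zeta_{2j}=\delta/L$. Each contributes at least $\delta/L$ to $\|\zeta-q\|_1$ for any $q\in\Theta$. As $L\geq6$,
\[
d(\zeta)\geq(\ell-1)\delta/L\geq\delta(L-3)/(2L)\geq\epsilon.
\]

\begin{theorem}\label{lower}
Let $K\geq12$, $1\leq n\leq K/4$ and $0<\epsilon<1/4$, and let $\xi,\zeta$ be as in Example 2. For every order-respecting statistic $R$ and every real $r$,
\[
P_\zeta(R(T)>r)\geq P_\xi(R(T)>r)-C\,\frac{\epsilon^2n^{3/2}}{K}.
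\]
In particular this holds for $R=\RB$ under every exchangeable prior, even one chosen with knowledge of $n$, $\xi$ and $\zeta$.
\end{theorem}

So when $n$ is of smaller order than $K^{2/3}\epsilon^{-4/3}$, any given level of support for the model is, up to a vanishing error, at least as likely under the false $\zeta$ as under the true $\xi$. Yet $\xi$ and $\zeta$ can be distinguished with order $\epsilon^{-2}$ observations, by comparing the counts in the odd and even light cells. The ties in $\xi$ are not the cause. By continuity in $\theta$, $\xi$ can be replaced by a strictly ordered vector at the cost of increasing $C$.

The mechanism is as follows. Passing from $\xi$ to $\zeta$ moves observations to the left, which can only increase the numerator of (\ref{rb}). The denominator can react only to a change in the collection of counts, such as the roughly $n^2\epsilon^2/K$ additional cells that now contain two observations. This change can be undone exactly by further moves to the left within heavy pairs. Those moves go unnoticed while their number is small compared with $\sqrt n$.

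The theorem can also be applied with $R$ equal to the acceptance indicator of a test. It then shows that any test that is faster in order must accept some table and reject a better ordered rearrangement of it.

\section{Choosing the Prior}

The bound of Theorem \ref{lower} is attained, with the cutoff left at 1.

\begin{theorem}\label{upper}
Let $0<\alpha<1/2$, $K\geq K_\alpha$ and $K^{2/3}\leq n\leq K/4$. There is an exchangeable prior with full support, depending only on $n$, $K$ and $\alpha$, for which the check is $(\epsilon,\alpha)$-reliable whenever $\epsilon^2\geq C_\alpha K/n^{3/2}$.
\end{theorem}

The prior has three components. The first is uniform, and its predictive responds to the counts through $\sum_i\log t_i!$. The second is discrete and is carried by rearrangements of decreasing step functions. Its weights are chosen so that the check compares $\sum_i\log T_i!$ with the value to be expected under a fitted ordered distribution. The third lies near the vertices and serves only to set $\Pi_0(\Theta)$.

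\begin{corollary}\label{cor}
Let $0<\alpha<1/2$, $K\geq K_\alpha$ and $C_\alpha K^{-1/4}\leq\epsilon<1/4$. The least $n$ at which some exchangeable prior gives an $(\epsilon,\alpha)$-reliable check lies between two positive multiples of $K^{2/3}\epsilon^{-4/3}$, the multiples depending only on $\alpha$.
\end{corollary}

\pf With the constant of Theorem \ref{upper}, which may be taken to exceed 1, put $n=\lceil(C_\alpha K/\epsilon^2)^{2/3}\rceil$. This is at least $K^{2/3}$, and it is at most $K/4$ once $\epsilon K^{1/4}$ is large enough. So this $n$ suffices. By Theorem \ref{lower} with $r=1$, reliability at any $n\leq K/4$ forces $1-2\alpha\leq C\epsilon^2n^{3/2}/K$.\medskip

The uniform prior falls well short of this.

\begin{theorem}\label{unif}
Let $\Pi_0$ be uniform, $0<\alpha<1/2$, $\min(n,K)\geq K_\alpha$ and $K^{-1/4}\leq\epsilon\leq c_\alpha$.\newline
(i) If $n\leq c_\alpha K\epsilon^{-2}\log(1/\epsilon)$, then there is a $\theta$ with $d(\theta)\geq\epsilon$ and
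\[
P_\theta\big(\log\RB(T)\geq c_\alpha\min(n,K)\big)\geq1-\alpha.
\]
(ii) If $n\geq C_\alpha K\epsilon^{-2}\log(1/\epsilon)$, then $P_\theta(\RB(T)<1)\geq1-\alpha$ whenever $d(\theta)\geq\epsilon$.
\end{theorem}

Part (ii) concerns only the detection of false models and does not assert reliability. Raising the cutoff does not repair (i). When all cells are equally probable the model is true and, by symmetry, $E\,\Pi_0(\Theta\,|\,T)=1/K!$. Hence $P(\RB(T)\geq r)\leq1/r$ there.

It remains to see that the loss in Corollary \ref{cor} is due to exchangeability and not to the use of relative belief. This follows from the known minimax rate and the classical device of a closest pair in Hellinger affinity; see Le Cam (1986) and Goldenshluger, Juditsky and Nemirovski (2015).

\begin{proposition}\label{free}
Let $0<\alpha<1/2$, $K^{-1/4}\sqrt{\log K}\leq\epsilon<1/4$ and $n\geq C_\alpha K^{1/2}\epsilon^{-2}$. Then some prior on $\Delta$ gives an $(\epsilon,\alpha)$-reliable check.
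\end{proposition}

\pf Theorem 3 of Acharya, Daskalakis and Kamath (2015) provides a test that uses $O(K^{1/2}\epsilon^{-2}+\epsilon^{-4}\log K)$ observations and errs with probability at most $1/3$, both for ordered $\theta$ and for $d(\theta)\geq\epsilon$, with $\theta$ in the closed simplex. By repetition and sufficiency there is a randomized test $\phi(T)$ with both errors at most $\beta=\alpha^2/16$.

Put $\tilde\theta=(1-\beta/n)\theta+(\beta/n)(1/K,\ldots,1/K)$. Then $\tilde\theta\in\Delta$, it is ordered exactly when $\theta$ is, and $P_{\tilde\theta}$ is within $\beta$ of $P_\theta$ in total variation. Let $\mathcal P$ and $\mathcal Q$ be the convex hulls of the $f_{\tilde\theta}$ for ordered $\theta$ and for $d(\theta)\geq\epsilon$, respectively. These are compact sets of positive functions, so some $(p,q)\in\mathcal P\times\mathcal Q$ maximizes $\rho=\sum_t\sqrt{p(t)q(t)}$. Splitting this sum with weights $\phi$ and $1-\phi$ and using Cauchy--Schwarz gives $\rho\leq2\sqrt{2\beta}$.

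Differentiating at the maximum gives $\sum_tp'\sqrt{q/p}\leq\rho$ for all $p'\in\mathcal P$. So the event $\{q\geq p\}$ has probability at most $\rho$ under each $p'\in\mathcal P$, and likewise $\{p\geq q\}$ under each member of $\mathcal Q$. Now $p$ and $q$ are the predictives of priors on $\Theta$ and on $\Delta\setminus\Theta$. The equal mixture of these priors has $\RB=2p/(p+q)$, and its errors are at most $\rho+\beta\leq\alpha$.

\section{Conclusions}

For a fixed small $\epsilon$, the check of ordered probabilities needs at least order $K$ observations under the uniform prior. A better exchangeable prior reduces this to $K^{2/3}$ and no further, and the optimal order $K^{1/2}$ requires a prior that treats the cells unequally.

The results concern orders of growth, and the constants are too large to be informative for a table with 18 cells. The prior in Theorem \ref{upper} is meant to establish sharpness and not for routine use. It relies on ties, and whether an absolutely continuous exchangeable prior can attain the same order is left open. The distance-based variant of the check in Englert et al.\ (2018), which replaces $\Theta$ by a neighborhood of it, is not covered by Lemma \ref{resp}.

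\section*{Appendix}

Write $N_x$ for a Poisson variable with mean $x$. The first lemma is a standard comparison.

\begin{lemma}\label{poi}
For any set $I$ of cells, the probability function of $(T_i)_{i\in I}$ under $P_\theta$ is at most $e\sqrt n$ times that of independent Poisson variables with means $n\theta_i$. If $\sum_{i\in I}\theta_i\leq3/4$, the factor can be replaced by 4.
\end{lemma}

\pf The ratio of the two functions is $P(N_x=n-\sum_It_i)/P(N_n=n)$, where $x=n(1-\sum_I\theta_i)$. Stirling's bound gives $P(N_n=n)\geq1/(e\sqrt n)$. By Fourier inversion,
\[
P(N_x=j)\leq\frac1{2\pi}\int_{-\pi}^{\pi}e^{-x(1-\cos u)}\,du\leq\sqrt{\frac{\pi}{8x}}.
\]
If $x\geq n/4$, the ratio is thus at most $e\sqrt{\pi/2}<4$.\medskip

The next two lemmas supply the coupling for Theorem \ref{lower}. Suppose $s$ observations are divided between two cells. Let $p_s$ be the probability function of the first count minus the second when the cells have probabilities $1/2,1/2$. Let $p_s'$ be the same when they have probabilities $(1+\delta)/2,(1-\delta)/2$.

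\begin{lemma}\label{pair}
There is a coupling of $Y\sim p_s$ and $Y'\sim p_s'$ such that $Y'\geq Y$ always, and $P(|Y'|\neq|Y|)\leq s\delta^2/2$. For $s\leq1$ this probability is 0.
\end{lemma}

\pf We have $p_s'(y)=p_s(y)\beta e^{\kappa y}$, where $\beta=(1-\delta^2)^{s/2}$ and $e^{2\kappa}=(1+\delta)/(1-\delta)$. Put $g(y)=\min(1,\beta\cosh\kappa y)$, so that $g\geq\beta$. Assign mass $p_s(0)\beta$ to $(Y,Y')=(0,0)$. For each $y>0$ assign the masses
\[
p_s(y)\beta e^{-\kappa y},\qquad p_s(y)\{g(y)-\beta e^{-\kappa y}\},\qquad p_s(y)g(y)
\]
to $(-y,-y)$, $(-y,y)$ and $(y,y)$, respectively. These masses are nonnegative.

The mass of $Y$ left over at any $y$ is $p_s(y)\{1-g(y)\}$, which is positive only where $\beta\cosh\kappa y<1$. No mass of $Y'$ is left at $y\leq0$. At $y>0$ the mass of $Y'$ left over is $2p_s(y)\{\beta\cosh\kappa y-g(y)\}$, which is positive only where $\beta\cosh\kappa y>1$. So any coupling of the two remainders has $Y'>|Y|$. Their common mass is at most $1-\beta$, which is at most $s\delta^2/2$ for $s\geq2$. For $s\leq1$ we have $\beta\cosh\kappa y=1$ on the support, and nothing is left over.\medskip

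Below, $\|\cdot\|$ is the sum of the absolute values of the masses of a signed measure.

\begin{lemma}\label{subst}
Let $P$ be the distribution of $a\geq0$ independent draws from a probability function $p$, and let $u\neq v$ have positive probability. Let $\Phi$ be the sub-Markov kernel that changes a uniformly chosen entry equal to $u$ into $v$, and fails if there is no such entry. Then
\[
\|P\Phi-P\|\leq\left\{\frac{1/p(u)+1/p(v)}{a+1}\right\}^{1/2}.
\]
\end{lemma}

\pf Let $M_u,M_v$ count the entries of a sequence that equal $u,v$. The sequence has $M_v$ possible predecessors. Each has $p(u)/p(v)$ times its probability and leads to it with probability $1/(M_u+1)$. So
\[
\|P\Phi-P\|=E\left|\frac{p(u)M_v}{p(v)(M_u+1)}-1\right|.
\]
Let $M_u',M_v'$ be the counts in $a+1$ draws. The multinomial formula gives
\[
\frac{P(M_u=i,M_v=j)}{i+1}=\frac{P(M_u'=i+1,M_v'=j)}{(a+1)p(u)}.
\]
Hence $\|P\Phi-P\|\leq(a+1)^{-1}E|M_v'/p(v)-M_u'/p(u)|$. The variable inside the absolute value has mean 0 and variance $(a+1)\{1/p(u)+1/p(v)\}$, and the result follows.\medskip

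\noindent\textbf{Proof of Theorem \ref{lower}}: The pair totals $S_j=T_{2j-1}+T_{2j}$, together with any unpaired count, have the same distribution under $\xi$ and $\zeta$. Given these, the differences $T_{2j-1}-T_{2j}$ are independent. They have distributions $p_{S_j}$, except that light pairs have $p_{S_j}'$ under $\zeta$.

Draw the totals once. Then, independently over pairs, draw $Y_j\sim p_{S_j}$ for each heavy pair and draw $(Y_j,Y_j')$ as in Lemma \ref{pair} for each light pair. The table $T$ with differences $Y_j$ has distribution $P_\xi$. Using $Y_j'$ in the light pairs instead gives a table with distribution $P_\zeta$.

Call a light pair \emph{altered} if $|Y_j'|\neq|Y_j|$, and treat the altered pairs one at a time. If such a pair has total $s$ and $(Y_j,Y_j')=(y,y')$, choose uniformly a heavy pair with total $s$ whose current difference is $-y'$, and reset that difference to $-y$. If there is no such heavy pair, the construction fails. In the absence of failure, let $T'$ be the table with the resulting heavy differences and the light differences $Y_j'$.

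No total has changed, and no difference has decreased, because $y'\geq y$. So the partial sums of $T'$ are at least those of $T$. Each altered light pair replaces one value $(s,|y|)$ of (total, absolute difference) by $(s,|y'|)$, and its heavy partner does the reverse. Since these two numbers determine the unordered counts in a pair, $T'$ is a rearrangement of $T$. Therefore $T'\succeq T$ and $R(T')\geq R(T)$.

Let $Q$ be the sub-probability distribution of $T'$ on the event of no failure. Then
\begin{equation}
P_\xi(R\leq r)\geq Q(R\leq r)\geq P_\zeta(R\leq r)-\|Q-P_\zeta\|, \label{compare}
\end{equation}
and it remains to bound $\|Q-P_\zeta\|$.

Condition on the totals and on all the light variables. The heavy differences then have a product distribution $P$, and the resets are fixed kernels $\Phi_1,\ldots,\Phi_m$. Since
\[
P\Phi_1\cdots\Phi_m-P=\sum_{i=1}^m(P\Phi_i-P)\Phi_{i+1}\cdots\Phi_m
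\]
and sub-Markov kernels do not increase $\|\cdot\|$, the left side has norm at most $\sum_i\|P\Phi_i-P\|$. Let $a_s$ and $b_s$ be the numbers of heavy and light pairs with total $s$. As $p_s\geq2^{-s}$ on its support, Lemma \ref{subst} bounds the term for a pair with total $s$ by $\{2^{s+1}/(a_s+1)\}^{1/2}$. Averaging and using Lemma \ref{pair} gives
\begin{equation}
\|Q-P_\zeta\|\leq\sum_{s\geq2}\frac{s\delta^2}{2}\,2^{(s+1)/2}\,E\frac{b_s}{\sqrt{a_s+1}}. \label{sum}
\end{equation}

The heavy pairs and any one light pair have total probability $1/2+1/L\leq3/4$, so Lemma \ref{poi} applies to them with factor 4. For Poisson counts, the light total has mean $n/L$ and is independent of $a_s$, which is binomial$(n,\pi_s)$ with $\pi_s=e^{-1/2}2^{-s}/s!$. For such a binomial, $E(a_s+1)^{-1}\leq1/(n\pi_s)$. Therefore, for $s\geq2$,
\[
E\frac{b_s}{\sqrt{a_s+1}}\leq4\ell\,\frac{(n/L)^s}{s!}\,\frac1{\sqrt{n\pi_s}}
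\leq16e^{1/4}\,\frac{n^{3/2}}{K}\,\frac{2^{-s/2}}{\sqrt{s!}},
\]
where $\ell\leq L/2$, $n/L\leq1/2$ and $L\geq K/2$ were used. So (\ref{sum}) is at most a constant times $\delta^2n^{3/2}K^{-1}\sum_ss/\sqrt{s!}$. The series converges, and (\ref{compare}) completes the proof.\medskip

For Theorem \ref{upper}, put $\psi(x)=E\log N_x!$. The identity $\frac{d}{dx}Eg(N_x)=E\{g(N_x+1)-g(N_x)\}$ gives $\psi'(x)=E\log(N_x+1)$ and $\psi''(x)=E\log\{1+1/(N_x+1)\}$. The last logarithm lies between $1/(N_x+2)$ and $1/(N_x+1)$, and $E(N_x+1)^{-1}=(1-e^{-x})/x$. With Jensen's inequality, this yields
\begin{equation}
0\leq\psi'(x)\leq\log(1+x),\qquad\frac1{x+2}\leq\psi''(x)\leq\min(1,1/x). \label{psi}
\end{equation}
Put $B(x,y)=\psi(x)-\psi(y)-\psi'(y)(x-y)$ and, for $\mu\in[0,\infty)^K$,
\[
D_\mu(t)=\sum_{i=1}^K\{\log t_i!-\psi(\mu_i)-\psi'(\mu_i)(t_i-\mu_i)\}.
\]

\begin{lemma}\label{stat}
Let $T\sim P_\theta$ and $\nu=n\theta$. For every $\mu\in[0,\infty)^K$,
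\begin{align*}
\text{(i)}\quad&E|D_\nu(T)|\leq6\sqrt n,\\
\text{(ii)}\quad&E\exp\Big\{\frac{D_\nu(T)-D_\mu(T)}2\Big\}\leq\exp\Big\{-\sum_i\frac{(\nu_i-\mu_i)^2}{12(\nu_i+\mu_i+2)}\Big\},\\
\text{(iii)}\quad&E|D_\mu(T)-D_\nu(T)|\leq4+\sum_iB(\nu_i,\mu_i).
\end{align*}
\end{lemma}

\pf (i) Let $g(t)=\log t!-\psi(x)-\psi'(x)(t-x)$, so that $Eg(N_x)=0$. The Poisson variance inequality $\mathrm{Var}\,h(N_x)\leq xE\{h(N_x+1)-h(N_x)\}^2$ (see Klaassen, 1985), applied twice, gives
\[
Eg(N_x)^2\leq x\,\mathrm{Var}\log(N_x+1)\leq x^2E(N_x+1)^{-2}\leq\min(x^2,2)\leq\sqrt2\,x.
\]
Here $(N_x+1)^{-2}\leq2/\{(N_x+1)(N_x+2)\}$ was used. Let $j$ be the first index with $\theta_1+\cdots+\theta_j>1/2$. The cells before $j$ have total probability at most $1/2$, as do those after $j$. By Lemma \ref{poi}, each of these two groups contributes to $D_\nu(T)$ a term with second moment at most $2\sqrt2\,n$. Cell $j$ contributes a term with second moment at most $2e\sqrt n$. Adding the square roots gives (i).

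(ii) With $w_i=\psi'(\mu_i)-\psi'(\nu_i)$,
\begin{equation}
D_\mu(T)-D_\nu(T)=\sum_iB(\nu_i,\mu_i)-\sum_iw_i(T_i-\nu_i). \label{diff}
\end{equation}
Also $E\exp(\sum_iw_iT_i/2)=(\sum_i\theta_ie^{w_i/2})^n\leq\exp\sum_i\nu_i(e^{w_i/2}-1)$. So the left side of (ii) is at most $\exp\{-\sum_iG(\nu_i,\mu_i)/2\}$, where
\[
G(x,y)=B(x,y)-2x(e^{w/2}-1-w/2),\qquad w=\psi'(y)-\psi'(x).
\]
Now $G(x,x)=0$ and $\partial G/\partial y=\psi''(y)(y-xe^{w/2})$. By (\ref{psi}), $w$ lies between 0 and $\log(y/x)$. Thus $y-xe^{w/2}$ has the same sign as $y-\sqrt{xy}$ and is at least as large in absolute value. Whether $y>x$ or $y<x$, it follows that
\[
G(x,y)\geq\frac{\int_x^y(z-\sqrt{xz})\,dz}{x+y+2}
=\frac{(\sqrt y-\sqrt x)^2(3y+2\sqrt{xy}+x)}{6(x+y+2)}\geq\frac{(x-y)^2}{6(x+y+2)}.
\]

(iii) By (\ref{diff}) the difference has mean $\sum_iB(\nu_i,\mu_i)$. By (ii) its negative part has mean at most 2. This gives (iii).\medskip

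Now suppose $K^{2/3}\leq n\leq K/4$. Let $\mathcal G$ consist of 0 and those numbers $n^{-1/2}(1+n^{-1/4})^j$, $j=0,1,\ldots$, that are at most $n$. It has $J\leq2+3n^{1/4}\log n$ elements. Let $\mathcal N$ be the set of nonincreasing vectors in $\mathcal G^K$ with sum at most $n$. Then $|\mathcal N|\leq(K+1)^J\leq e^{\sqrt n}$ for large $K$. Put
\[
\tau=22\sqrt n/\alpha,\qquad W(t)=2e^{\tau}\sum_{\mu\in\mathcal N}e^{-D_\mu(t)}.
\]

\begin{lemma}\label{W}
Let $K\geq K_\alpha$ and $C_\alpha=120(2+22/\alpha)$. If $\theta\in\Theta$, then $P_\theta(W\geq2)\geq1-\alpha/2$. If $d(\theta)^2\geq C_\alpha K/n^{3/2}$, then $P_\theta(W\leq1/2)\geq1-\alpha/2$.
\end{lemma}

\pf Suppose $\theta\in\Theta$. Round each $\nu_i=n\theta_i$ down to a point $\mu_i$ of $\mathcal G$, so that $\mu\in\mathcal N$. If $\mu_i=0$, then $\nu_i<n^{-1/2}$ and $B(\nu_i,0)\leq\nu_i^2/2$ by (\ref{psi}). Otherwise $\nu_i-\mu_i\leq n^{-1/4}\mu_i$ and $B(\nu_i,\mu_i)\leq(\nu_i-\mu_i)^2/(2\mu_i)$. In both cases $B(\nu_i,\mu_i)\leq\nu_i/(2\sqrt n)$. Lemma \ref{stat} then gives $E|D_\mu(T)|\leq11\sqrt n$. Hence $D_\mu(T)\leq\tau$, and so $W(T)\geq2$, with probability at least $1-\alpha/2$.

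For the second claim, take any $\mu\in\mathcal N$. Adding $(n-\sum_i\mu_i)/K$ to each coordinate and dividing by $n$ gives a point in the closure of $\Theta$. So $nd(\theta)\leq2\|\nu-\mu\|_1$ and, by Cauchy--Schwarz,
\[
\sum_i\frac{(\nu_i-\mu_i)^2}{12(\nu_i+\mu_i+2)}\geq\frac{\|\nu-\mu\|_1^2}{24(n+K)}\geq\frac{n^2d(\theta)^2}{120K}\geq\tau+2\sqrt n.
\]
If $W(T)>1/2$ and $D_\nu(T)\geq-\tau$, then $\sum_{\mu}\exp\{(D_\nu(T)-D_\mu(T))/2\}>e^{-\tau}/2$. By Lemma \ref{stat}(ii) and Markov's inequality, this has probability at most $2e^\tau|\mathcal N|e^{-\tau-2\sqrt n}\leq2e^{-\sqrt n}$. Finally, $P_\theta(D_\nu(T)<-\tau)\leq\alpha/3$ by Lemma \ref{stat}(i).\medskip

\noindent\textbf{Proof of Theorem \ref{upper}}: Let $U$ be the uniform distribution on $\Delta$ and put
\[
u(t)=\int\theta^t\,U(d\theta)=\frac{(K-1)!}{(n+K-1)!}\prod_it_i!.
\]
For $\mu\in\mathcal N$, let $q_\mu\in\Theta$ have coordinates proportional to $e^{\psi'(\mu_i)}$. Then $q_\mu^t=k_\mu u(t)e^{-D_\mu(t)}$ for a constant $k_\mu>0$ that does not depend on $t$. Place mass $2e^\tau/k_\mu$ on each distinct rearrangement of $q_\mu$, and let $A$ be the sum of these measures over $\mu\in\mathcal N$. This is a finite exchangeable measure.

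Exactly one rearrangement of $q_\mu$ lies in $\Theta$, and there are at most $J^K$ in all. By (\ref{psi}), the ratio of any two coordinates of $q_\mu$ is at most $n+1$. Hence, with $M=J^K(n+1)^n$,
\begin{equation}
\int_\Theta\theta^t\,A(d\theta)=u(t)W(t),\qquad\int_\Delta\theta^t\,A(d\theta)\leq Mu(t)W(t). \label{A}
\end{equation}
Every table has at least $K-n$ empty cells. Under the posterior from $U$, their probabilities are exchangeable and almost surely distinct. So, with $\gamma=4/(K-n)!$,
\begin{equation}
U(\Theta\,|\,t)\leq\gamma/4\quad\text{for every }t. \label{empty}
\end{equation}
Since $n\leq K/4$, we have $\log M\leq(1/2+o(1))K\log K$ and $\log(K-n)!\geq(3/4-o(1))K\log K$. So for large $K$ we have $\gamma M\leq1/4$, and also $1/K!\leq\gamma\leq1/K$.

For $0<\rho<1$, consider the points of $\Delta$ proportional to $(1,\rho,\ldots,\rho)$ and to $(1,\rho,\rho^2,\ldots,\rho^{K-1})$. The uniform distributions on their rearrangements give $\Theta$ probabilities $1/K$ and $1/K!$. Let $V_\rho$ be the mixture of these two distributions with $V_\rho(\Theta)=\gamma$. The prior is
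\[
\Pi_0\ \propto\ U+\gamma A+HV_\rho,
\]
where $H>0$ and $\rho$ are still to be chosen. It is exchangeable and has full support. The content $\Pi_0(\Theta)$ does not depend on $\rho$ and tends to $\gamma$ as $H\to\infty$.

Let $\rho\to0$ and then $H\to\infty$. Write $e_1,\ldots,e_K$ for the vertices of the simplex. If $t$ is not of the form $ne_j$, then $\int\theta^t\,V_\rho(d\theta)\to0$, and so
\[
\RB(t)\to\frac{U(\Theta\,|\,t)/\gamma+W(t)}{1+\gamma\int_\Delta\theta^t\,A(d\theta)/u(t)}.
\]
By (\ref{A}) and (\ref{empty}), this limit lies between $W(t)/\{1+W(t)/4\}$ and $1/4+W(t)$. It is therefore at least $4/3$ when $W(t)\geq2$, and at most $3/4$ when $W(t)\leq1/2$. If $t=ne_j$, then $\int_\Delta\theta^t\,V_\rho(d\theta)\to1/K$, while $\int_\Theta\theta^t\,V_\rho(d\theta)$ tends to $\gamma$ for $j=1$ and to 0 otherwise. So $\RB(ne_1)\to K$ and $\RB(ne_j)\to0$ for $j\geq2$.

There are finitely many tables. Hence $H$, and then $\rho$, can be fixed so that $\RB(t)>1$ whenever $W(t)\geq2$ and $t\notin\{ne_2,\ldots,ne_K\}$, and $\RB(t)<1$ whenever $W(t)\leq1/2$ and $t\neq ne_1$.

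For $\theta\in\Theta$, the tables $ne_2,\ldots,ne_K$ have total probability $\sum_{j\geq2}\theta_j^n\leq2^{1-n}$. For any $\theta$ we have $d(\theta)\leq2(1-\theta_1)$, so $P_\theta(T=ne_1)\leq e^{-nd(\theta)/2}$. For large $K$ the first bound is below $\alpha/2$, and so is the second when $d(\theta)^2\geq C_\alpha K/n^{3/2}$. Lemma \ref{W} completes the proof.\medskip

For Theorem \ref{unif}, let $\vartheta$ be uniform on $\Theta$. The predictive of $U$ gives every table the probability $m=1/\binom{n+K-1}{K-1}$, so $\RB(t)=Ef_\vartheta(t)/m$. By Lemma 1 of Englert et al.\ (2018), the linear map $\omega\mapsto(\sum_{j\geq i}\omega_j/j)_{i\leq K}$ takes the simplex bijectively onto its ordered part, up to boundaries. So, with independent standard exponential $X_j$, we can write
\[
\vartheta_i=\frac{\sum_{j\geq i}X_j/j}{\sum_jX_j},\qquad\bar\theta_i=E\vartheta_i=\frac1K\sum_{j\geq i}\frac1j.
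\]

\begin{lemma}\label{bary}
The numbers $h_i=\log\bar\theta_i-E\log\vartheta_i$ satisfy $0\leq\bar\theta_ih_i\leq1/(iK)$.
\end{lemma}

\pf By Jensen's inequality, $h_i\geq0$ and $E\log\sum_jX_j\leq\log K$. So $h_i\leq-E\log\sum_{j\geq i}c_jX_j$, where the weights $c_j=1/(jK\bar\theta_i)$ sum to 1 and are at most $c_i$. By concavity of the logarithm, $\prod_{j\geq i}(1+c_js)^{-1}\leq(1+c_is)^{-1/c_i}$ for $s\geq0$. The right side is the Laplace transform of a gamma variable $X$ with shape $1/c_i$ and mean 1. The formula $\log x=\int_0^\infty(e^{-s}-e^{-sx})\,ds/s$ then gives $E\log\sum_{j\geq i}c_jX_j\geq E\log X$. Finally $E\log X\geq-c_i$, by the bound $\Gamma'(a)/\Gamma(a)\geq\log a-1/a$.\medskip

\noindent\textbf{Proof of Theorem \ref{unif}}: Put $\lambda=n/K$ and $\Lambda=K\log(1+\lambda)$. Note that $\Lambda\geq\min(n,K)\log2$, and that $E\|T-n\theta\|_1\leq K\sqrt\lambda$ under every $P_\theta$.

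(i) Take $c_\alpha\leq1/40$. Choose $\lceil K/9\rceil$ disjoint pairs $(i,i+1)$ of cells in $[K/4,K/2]$. Obtain $\theta$ from $\bar\theta$ by moving probability $10\epsilon/K$ from cell $i$ to cell $i+1$ in each pair. Since $\bar\theta_i-\bar\theta_{i+1}\leq4/K^2$, each pair has $\theta_{i+1}-\theta_i\geq10\epsilon/K$, and so $d(\theta)\geq\epsilon$. On these cells $\bar\theta_i\geq1/(2K)$. Hence $|\theta_i-\bar\theta_i|\leq\bar\theta_i/2$ for all $i$, and $\mathrm{KL}(\theta\,\|\,\bar\theta)\leq\sum_i(\theta_i-\bar\theta_i)^2/\bar\theta_i\leq100\epsilon^2$.

Jensen's inequality gives
\begin{equation}
\log\RB(T)\geq\log\frac{f_\theta(T)}m-Z,\qquad Z=\log\frac{f_\theta(T)}{f_{\bar\theta}(T)}+\sum_iT_ih_i. \label{jensen}
\end{equation}
By Lemma \ref{bary}, $\sum_i\theta_ih_i\leq2(1+\log K)/K\leq\epsilon^2$ for large $K$. Also $Ee^{-Z}\leq1$ under $P_\theta$. Therefore $EZ^+\leq101n\epsilon^2+1$.

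We claim that there are a constant $a>0$, depending only on $\alpha$, and a set $F$ of tables with
\begin{equation}
P_\theta(F^c)\leq\alpha/3,\qquad m|F|\leq e^{-4a\Lambda}. \label{F}
\end{equation}
Let $\lambda_0=\max\{(3/\alpha)^4,9^{16}\}$. If $\lambda\geq\lambda_0$, take $F=\{t:\|t-n\theta\|_1\leq K\lambda^{3/4}\}$. Markov's inequality gives the first bound. Placing a unit cube around each point of $F$ and comparing volumes gives $|F|\leq(2K\lambda^{3/4}+K)^K/K!\leq(9\lambda^{3/4})^K$. As $m\leq\lambda^{1-K}$, it follows that $m|F|\leq\lambda^{-K/8}\leq e^{-\Lambda/16}$ for $K\geq16$.

If $\lambda<\lambda_0$, take $F=\{t:\sum_{i\leq K/2}t_i\geq0.7n\}$. The cells $i\leq K/2$ have the same total probability under $\theta$ as under $\bar\theta$, and this tends to $(1+\log2)/2>0.8$. This gives the first bound for large $n$ and $K$. Under $U$, their total probability is distributed as the $\lfloor K/2\rfloor$-th smallest of $K-1$ uniform variables. By Hoeffding's inequality it exceeds $0.6$ with probability at most $e^{-(K-1)/50}$. A second use of that inequality gives $m|F|\leq e^{-(K-1)/50}+e^{-n/50}$. Since $\Lambda\leq\min\{n,K\log(1+\lambda_0)\}$, the claim (\ref{F}) follows.

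By (\ref{F}), $P_\theta(f_\theta(T)\leq me^{2a\Lambda})\leq\alpha/3+e^{-2a\Lambda}$. Next, $\lambda/\log(1+\lambda)$ is increasing and $c_\alpha\epsilon^{-2}\log(1/\epsilon)\geq1/\epsilon$, so the assumption on $n$ implies $n\epsilon^2\leq c_\alpha\Lambda$. Thus $P_\theta(Z>a\Lambda)\leq101c_\alpha/a+1/(a\Lambda)$. For small $c_\alpha$ and large $K_\alpha$, these two probabilities sum to at most $\alpha$. Outside the two events, (\ref{jensen}) gives $\log\RB(T)\geq a\Lambda$. Taking $c_\alpha\leq a\log2$ proves (i).

(ii) For $q\in\Theta$, Pinsker's inequality gives
\[
f_q(t)\leq\exp\{-n\,\mathrm{KL}(t/n\,\|\,q)\}\leq\exp\{-n\|t/n-q\|_1^2/2\}.
\]
Also $1/m\leq\{e(1+\lambda)\}^K$. If $d(\theta)\geq\epsilon$, then $\|T/n-\theta\|_1\leq\epsilon/2$ with probability at least $1-2/(\epsilon\sqrt\lambda)$, and on this event
\[
\log\RB(T)\leq K\{1+\log(1+\lambda)-\lambda\epsilon^2/8\}.
\]
When $\lambda\geq C_\alpha\epsilon^{-2}\log(1/\epsilon)$ with $C_\alpha$ large, the probability is at least $1-\alpha$ and the right side is negative. This completes the proof.

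\section*{References}

\noindent Acharya, J., Daskalakis, C. and Kamath, G. (2015) Optimal testing for properties of distributions. Advances in Neural Information Processing Systems, 28. arXiv:1507.05952.\smallskip

\noindent Batu, T., Fortnow, L., Rubinfeld, R., Smith, W. D. and White, P. (2013) Testing closeness of discrete distributions. Journal of the ACM, 60, 1, Article 4.\smallskip

\noindent Chan, S.-O., Diakonikolas, I., Valiant, G. and Valiant, P. (2014) Optimal algorithms for testing closeness of discrete distributions. Proceedings of the 25th ACM-SIAM Symposium on Discrete Algorithms, 1193-1203.\smallskip

\noindent Cheng, Y., Kane, D. M. and Zheng, Z. (2023) New lower bounds for testing monotonicity and log concavity of distributions. arXiv:2308.00089.\smallskip

\noindent Cohen, A. and Sackrowitz, H. B. (1998) Directional tests for one-sided alternatives in multivariate models. Annals of Statistics, 26, 2321-2338.\smallskip

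\noindent Englert, B.-G., Evans, M., Jang, G. H., Ng, H. K., Nott, D. and Seah, Y.-L. (2018) Checking the model and the prior for the constrained multinomial. arXiv:1804.06906.\smallskip

\noindent Evans, M. (2015) Measuring Statistical Evidence Using Relative Belief. CRC Press.\smallskip

\noindent Goldenshluger, A., Juditsky, A. and Nemirovski, A. (2015) Hypothesis testing by convex optimization. Electronic Journal of Statistics, 9, 1645-1712.\smallskip

\noindent Klaassen, C. A. J. (1985) On an inequality of Chernoff. Annals of Probability, 13, 966-974.\smallskip

\noindent Klugkist, I., Kato, B. and Hoijtink, H. (2005) Bayesian model selection using encompassing priors. Statistica Neerlandica, 59, 57-69.\smallskip

\noindent Le Cam, L. (1986) Asymptotic Methods in Statistical Decision Theory. Springer.\smallskip

\noindent Paninski, L. (2008) A coincidence-based test for uniformity given very sparsely sampled discrete data. IEEE Transactions on Information Theory, 54, 4750-4755.\smallskip

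\noindent Robertson, T. (1978) Testing for and against an order restriction on multinomial parameters. Journal of the American Statistical Association, 73, 197-202.\smallskip

\noindent Salomond, J.-B. (2018) Testing un-separated hypotheses by estimating a distance. Bayesian Analysis, 13, 461-484.\smallskip

\noindent Sarafoglou, A., Haaf, J. M., Ly, A., Gronau, Q. F., Wagenmakers, E.-J. and Marsman, M. (2023) Evaluating multinomial order restrictions with bridge sampling. Psychological Methods, 28, 322-338.\smallskip

\noindent Valiant, P. (2011) Testing symmetric properties of distributions. SIAM Journal on Computing, 40, 1927-1968.

\end{document}
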